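# When Does Fed-ADMM Find the Clusters? A Sharp Threshold for the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The fused Lasso on a communication graph groups the devices of a federated system into clusters with equal parameter estimates. Wang, Zhao and Lin (2022) compute this estimator by Fed-ADMM, a decentralized stochastic ADMM in which every edge decides, at every iteration, whether to fuse its endpoints. We ask whether these decisions eventually become correct and stay correct. The answer is a zero–one law in the augmented Lagrangian parameter $\rho_t$. For learning rates of order $1/t$ and $\rho_t=a/\log\log t$, the clusters are identified in finite time with probability one if $a<\rho_*$, and with probability zero if $a\ge\rho_*$. For slower polynomial learning rates the critical scale is $1/\log t$. We determine $\rho_*$ for every graph, under both $\ell_1$ and $\ell_2$ fusion. In isotropic $\ell_1$ problems it is given by a minimum over cuts involving effective resistances. Below the threshold, no variance reduction is needed, and for Polyak–Ruppert learning rates the averaged output is as efficient as if the clusters were known. On graphs with cycles, identification is not monotone in the schedule: a smaller, asymptotically equivalent schedule can fail with probability arbitrarily close to one.

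## 1 Introduction

Devices in a federated system often fall into groups that share a data distribution. The groups tell us which devices can use a common model, and they are often of interest in themselves. Wang, Zhao and Lin (2022) estimate the parameters on a graph $G=(V,E)$ of devices by

$$
\widehat\theta=\operatorname*{argmin}_{\theta}\ \sum_{i\in V}\widehat M_i(\theta_i)+\lambda\sum_{(i,j)\in E}\phi(\theta_i-\theta_j), \tag{1}
$$

where $\widehat M_i$ is the loss of device $i$ and $\phi$ is a norm on $\mathbb R^p$. We have absorbed their factor $1/|V|$ into $\lambda$. Their algorithm, Fed-ADMM, uses one mini-batch per device and iteration, and communicates only along edges. They prove that its averaged output has mean squared optimization error $O(T^{-1}\log T)$.

A bound of this kind says little about exact equalities. Fed-ADMM does produce exact equalities: each edge holds copies $\beta_{ij},\beta_{ji}$ of its endpoints' parameters, and a thresholding step may set them equal. Every iteration therefore reports a clustering. Deterministic splitting methods settle on the right pattern after finitely many steps, under a nondegeneracy condition. We ask when the same is true of Fed-ADMM.

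Let $\eta_t$ be the learning rate, and let the augmented Lagrangian parameter $\rho_t$, called the *penalty parameter* below, depend on $t$. We show that the deciding quantity is

$$
a=\lim_{t\to\infty}\ \rho_t\log\sum_{k<t}\eta_k .
$$

Our results are as follows.

1. For schedules such as $a/\log\sum_{k<t}\eta_k$, identification has probability one when $a<\rho_*$ and zero when $a\ge\rho_*$, for an explicit constant $\rho_*$. The critical case is included, and the optimal multipliers need not be unique.
2. If the fused edges form a forest, only the limit $a$ matters away from the threshold. Already on a triangle, the way in which the limit is approached also matters, and lowering the penalty parameter can destroy identification.
3. A single decentralized run can both identify the clusters and attain the asymptotic covariance of averaged stochastic gradient descent (SGD) with known clusters.

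### 1.1 Related Work

Stochastic ADMM goes back to Ouyang et al. (2013) and Suzuki (2013), and the edge splitting for (1) to Hallac, Leskovec and Boyd (2015). These stochastic analyses, like that of Wang, Zhao and Lin (2022), bound the error of averaged iterates. Lei, Chen and Fang (2016) and Bianchi, Hachem and Salim (2019) study stochastic primal–dual methods with a common primal and dual step size. In Fed-ADMM the dual step is larger than the primal step by a polynomial factor.

Finite identification by deterministic primal–dual methods is treated by Liang, Fadili and Peyré (2018) and, without strict complementarity, by Díaz et al. (2026). With noisy gradients, proximal SGD generally fails to identify the active structure. Positive results are known for dual averaging (Lee and Wright, 2012; Duchi and Ruan, 2021), variance reduction (Poon, Liang and Schönlieb, 2018; Dai et al., 2023), and the normal map method of Qiu, Jiang and Milzarek (2023). The last is closest in aim to our work, since it gives almost sure identification without variance reduction.

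These stochastic methods evaluate the proximal map of the whole regularizer. For (1), that means solving a network-wide total variation problem at every iteration. Their identification theorems also give sufficient conditions only. We are not aware of an earlier necessary and sufficient condition for identification by a stochastic ADMM.

The proofs use several classical ideas. We remove fast oscillations by Krylov–Bogoliubov averaging. The normalization $\log\sum\eta_k$ is that of the law of the iterated logarithm for stochastic approximation (Pelletier, 1998). A critical constant in a logarithmic schedule is familiar from simulated annealing (Hajek, 1988). Our last step is related to finite termination by over-projection in convex feasibility (Polyak, 2001), with the over-projection supplied here by the noise.

### 1.2 Organization of This Paper

Section 2 gives the algorithm and the assumptions. Section 3 defines the critical constant and states the results. Section 4 discusses their scope. The proofs are in the Supplementary Material.

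## 2 Preliminaries

### 2.1 Notation

We stack the parameters into $\theta\in\mathbb R^{p|V|}$ and put $f(\theta)=\sum_i\widehat M_i(\theta_i)$. Euclidean and operator norms are denoted by $\|\cdot\|$. We treat $\phi=\|\cdot\|_1$ and $\phi=\|\cdot\|_2$ together by writing the regularizer as $\lambda\sum_b\|D_b\theta\|$, with *blocks* $D_b\theta\in\mathbb R^q$.

- For $\ell_2$ fusion, $b=(i,j)$ is an edge, $q=p$, and $D_b\theta=\theta_i-\theta_j$.
- For $\ell_1$ fusion, $b$ is an edge together with a coordinate, $q=1$, and $D_b\theta$ is that coordinate of $\theta_i-\theta_j$.

Let $D$ stack all the $D_b$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$ and $\mathcal B=\prod_b\lambda\mathbb B$, with normal cone $N_{\mathcal B}$. The set of optimal multipliers of (1) is

$$
\mathcal Y=\{y\in\mathcal B:\ \nabla f(\widehat\theta)+D^\top y=0,\ \ D\widehat\theta\in N_{\mathcal B}(y)\}.
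$$

It is nonempty and compact.

The set of *fused* blocks is $F=\{b:D_b\widehat\theta=0\}$, which we assume nonempty. Let $A$ stack the $D_b$ with $b\in F$. The Laplacian of the fused graph has spectral decomposition $L=A^\top A=\sum_{\mu\ge0}\mu P_\mu$. Finally, put

$$
\widetilde f(\theta)=f(\theta)+\lambda\sum_{b\notin F}\|D_b\theta\|,\qquad H=\nabla^2\widetilde f(\widehat\theta).
$$

### 2.2 Problem Setup

Let $N_i$ be the set of neighbors of $i$, and let $g_t=(g_{i,t})_{i\in V}$ be a stochastic gradient of $f$ at $\theta_t=(\theta_i(t))_{i\in V}$. Starting from any deterministic values, Fed-ADMM performs the node step

$$
\theta_i(t+1)=\theta_i(t)-\eta_t\Big[g_{i,t}+\sum_{j\in N_i}\big\{\rho_t(\theta_i(t)-\beta_{ij}(t))-\alpha_{ij}(t)\big\}\Big]. \tag{2}
$$

In the edge step at time $t$, the pair $(\beta_{ij}(t),\beta_{ji}(t))$ minimizes

$$
\lambda\phi(\beta_{ij}-\beta_{ji})+\frac{\rho_t}{2}\Big\|\theta_i(t)-\beta_{ij}-\frac{\alpha_{ij}(t-1)}{\rho_t}\Big\|^2+\frac{\rho_t}{2}\Big\|\theta_j(t)-\beta_{ji}-\frac{\alpha_{ji}(t-1)}{\rho_t}\Big\|^2, \tag{3}
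$$

after which, for both orientations of the edge,

$$
\alpha_{ij}(t)=\alpha_{ij}(t-1)-\rho_t\{\theta_i(t)-\beta_{ij}(t)\}. \tag{4}
$$

With constant $\rho_t$, this is Algorithm 1 of Wang, Zhao and Lin (2022).

**Definition 1 (Identification).** Let $F_t$ be the set of blocks on which $\beta_{ij}(t)-\beta_{ji}(t)$ vanishes. A run *identifies the clusters* if $F_t=F$ for all sufficiently large $t$.

**Condition 1 (Loss).** The function $f$ is twice differentiable, $\kappa^{-1}I\preceq\nabla^2f\preceq\kappa I$, and $\|\nabla^2f(\theta)-\nabla^2f(\widehat\theta)\|\le C\|\theta-\widehat\theta\|$.

**Condition 2 (Noise).** We have $g_t=g(\theta_t,\omega_t)$ with i.i.d. $\omega_t$, where

$$
\mathbb E\,g(\theta,\omega)=\nabla f(\theta),\qquad \|g(\widehat\theta,\omega)\|\le C,\qquad \|g(\theta,\omega)-g(\widehat\theta,\omega)\|\le C\|\theta-\widehat\theta\|.
$$

The matrix $\Sigma=\operatorname{cov}g(\widehat\theta,\omega)$ is positive definite.

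The displayed requirements hold for mini-batches drawn from fixed data sets with Lipschitz sample gradients. They remain true under inverse probability weighting of randomly unavailable devices with known availability probabilities, as in Section 4.1 of Wang, Zhao and Lin (2022). For bounded streaming data, $f$ can be the population loss.

Write $s_t=\sum_{k<t}\eta_k$ and $\ell_t=\log(e+s_t)$.

**Condition 3 (Schedules).** The learning rate is $\eta_t=\eta_0t^{-\gamma}$ with $0<\gamma\le1$, and $2\eta_0>\kappa$ if $\gamma=1$. The sequence $\rho_t>0$ is nonincreasing, and $\rho_t\ell_t^\nu$ is eventually nondecreasing for some $\nu>0$.

Thus $\ell_t=\log\log t+O(1)$ if $\gamma=1$, and $\ell_t=(1-\gamma)\log t+O(1)$ otherwise. The original choice, $\eta_t=\kappa/t$ with constant $\rho_t$, is allowed. We put $\iota=1/(2\eta_0)$ if $\gamma=1$ and $\iota=0$ otherwise, so that $H\succ\iota I$.

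## 3 Identification of Clusters

### 3.1 The Critical Constant

For each eigenvalue $\mu>0$ of $L$, put $H_\mu=P_\mu(H-\iota I)P_\mu$. Let $Q_\mu$ solve the following Lyapunov equation on the range of $P_\mu$, and define $\Omega_b$ for $b\in F$:

$$
H_\mu Q_\mu+Q_\mu H_\mu=P_\mu\Sigma P_\mu,\qquad \Omega_b=\sum_{\mu>0}\mu^{-1}D_bQ_\mu D_b^\top . \tag{5}
$$

Each $\Omega_b$ is positive definite. When $\rho_t\to0$, the multiplier of a block that stays fused fluctuates with covariance about $\rho_t\Omega_b/2$.

**Definition 2 (Critical constant).**

$$
\rho_*=\max\big\{a\ge0:\ \text{some }y\in\mathcal Y\text{ satisfies }y_b+\sqrt a\,\Omega_b^{1/2}\mathbb B\subset\lambda\mathbb B\text{ for all }b\in F\big\}.
$$

The constant is finite. It is positive exactly under *strict complementarity*, meaning that some $y\in\mathcal Y$ has $\|y_b\|<\lambda$ for all $b\in F$.

**Example 1 (A formula over cuts).** Take $\ell_1$ fusion and regard $F$ as the edge set of a graph on $V\times\{1,\dots,p\}$. For a vertex set $U$, let $\partial U$ be its edge boundary, and let $\mathfrak f(U)$ be the sum of the entries of $\nabla\widetilde f(\widehat\theta)$ over $U$. Definition 2 asks for a flow with prescribed divergence and capacities $\lambda-\sqrt{a\Omega_b}$. By the max-flow min-cut theorem, such a flow exists if and only if the capacities are nonnegative and every $\partial U$ has capacity at least $|\mathfrak f(U)|$. Hence

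$$
\sqrt{\rho_*}=\min\bigg\{\min_{b\in F}\frac{\lambda}{\sqrt{\Omega_b}},\ \ \min_{U:\,\partial U\ne\emptyset}\frac{\lambda|\partial U|-|\mathfrak f(U)|}{\sum_{b\in\partial U}\sqrt{\Omega_b}}\bigg\}.
$$

**Example 2 (Mean estimation).** If $H=I$ and $\Sigma=\sigma^2I$, then (5) gives

$$
\Omega_b=\frac{\sigma^2}{2(1-\iota)}D_bL^\dagger D_b^\top=\frac{\sigma^2\operatorname{res}(b)}{2(1-\iota)}I_q,
$$

where $\operatorname{res}(b)$ is the effective resistance of $b$ in the fused graph.

Suppose further that the data are streamed and $G$ is the characteristic graph, whose cliques are the true clusters. Then $y=0$ is optimal in Definition 2. An edge in a clique of size $k$ has resistance $2/k$, so

$$
\rho_*=(1-\iota)\lambda^2k_{\min}/\sigma^2,
$$

where $k_{\min}$ is the size of the smallest clique with at least two devices. If each device is available with probability $p_0$, inverse probability weighting multiplies this threshold by $p_0$.

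### 3.2 The Zero–One Law

**Theorem 3.1.** *Assume Conditions 1–3, and let $\rho_t\ell_t\to a\in[0,\infty]$. If $a$ is finite, assume also that*

$$
\rho_t\ell_t\ge a-O(1/\ell_t). \tag{6}
$$

*Then, for every initialization,*

$$
\mathbb P(\text{Fed-ADMM identifies the clusters})=\begin{cases}1,&a<\rho_*,\\0,&a\ge\rho_*.\end{cases}
$$

Condition (6) holds for $\rho_t=a/\log\log t$ when $\gamma=1$, and for $\rho_t=a/\{(1-\gamma)\log t\}$ when $\gamma<1$. It is automatic when $a=0$.

A constant penalty parameter corresponds to $a=\infty$, so it fails however small it is. At the other end, the schedule $\rho_t=\ell_t^{-2}$ needs no knowledge of $\rho_*$. It identifies the clusters almost surely if and only if strict complementarity holds. This change adds no communication, storage or gradient evaluations.

To see the mechanism, note that the disagreement across fused edges and the multipliers on those edges form a system of oscillators. The oscillators are weakly damped and are driven by gradient noise. They forget their past on the time scale $s_t$, so by time $t$ there have been about $s_t$ independent opportunities for a large excursion. The largest excursions of the multiplier on block $b$ fill the ellipsoid $(\rho_t\ell_t\Omega_b)^{1/2}\mathbb B$. A block splits when its multiplier is pushed out of $\lambda\mathbb B$.

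### 3.3 The Effect of Cycles

On a forest the optimal multiplier is unique, and the ellipsoids have fixed centers. With cycles, each split also moves the centers by a circulation. Theorem 3.1 says that if some position of the centers leaves room for all the ellipsoids, the algorithm finds such a position after finitely many splits. This is where (6) is needed.

**Theorem 3.2.** *Assume Conditions 1–3 and $\rho_t\ell_t\to a$, but not (6).*

*(i) If $a>\rho_*$, identification has probability zero. If $a<\rho_*$ and the fused graph is a forest, meaning $\ker A^\top=\{0\}$, it has probability one.*

*(ii) Let $G$ be a triangle, $p=\lambda=1$, $\eta_t=1/t$, and $g(\theta,\omega)=\theta+\omega$ with $\omega$ uniform on $\{-1,1\}^3$. Then $\rho_*=3/2$. Fix $0<a<3/2$, and for large $t$ let*

$$
\rho_t=a\,(1-\ell_t^{-1/4})^2/\ell_t .
$$

*There are starting iterations tending to infinity, and strictly complementary optimal primal–dual initial values, along which the probability of identification tends to zero.*

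In part (ii), the larger schedule $a/\ell_t$ succeeds almost surely from the same initial values. Under the smaller schedule, the excursions approach their limiting size from below. They keep moving the centers, but never far enough for the splits to stop.

### 3.4 Efficiency of the Averaged Output

**Theorem 3.3.** *In the setting of Theorem 3.1, let $a<\rho_*$ and $1/2<\gamma<1$. Put $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$ and $H_0=P_0HP_0$. Then*

$$
\sqrt T(\bar\theta_T-\widehat\theta)\to_d N(0,\ H_0^\dagger\Sigma H_0^\dagger),\qquad A\bar\theta_T=O\{1/(T\rho_T)\}\quad\text{almost surely}.
$$

This is the covariance of averaged SGD (Polyak and Juditsky, 1992) applied to $\widetilde f$ on $\ker A$. That benchmark knows the clusters and averages gradients exactly within them at every iteration. Fed-ADMM matches it with one round of neighbor communication per iteration.

## 4 Discussion

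The results concern the clusters of the estimator (1), with the graph and the loss fixed. Whether those clusters equal the true ones is a separate statistical question. Definition 1 concerns the algorithm's own fusion decisions, as is usual in the identification literature. By Lemma S.2, one could also recover $F$ by applying an external threshold $\eta_t^{1/3}$ to $\|D_b\theta_t\|$.

We do not bound the time of the last wrong decision. When $\gamma=1$ the factor $\log\log t$ changes very slowly, so the case $\gamma<1$ is likely to be the more relevant one in practice. Bounded noise is used for Gaussian moderate deviations, and heavier tails may change the threshold.

## References

Bianchi, P., Hachem, W. and Salim, A. (2019). A fully stochastic primal-dual algorithm. arXiv:1901.08170.

Dai, Y., Wang, G., Curtis, F. E. and Robinson, D. P. (2023). A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization. arXiv:2302.06790.

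Díaz, M., Izquierdo Lehmann, P., Lu, H. and Yang, J. (2026). Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

Duchi, J. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* 13.

Hallac, D., Leskovec, J. and Boyd, S. (2015). Network Lasso: clustering and optimization in large graphs. *KDD*.

Lee, S. and Wright, S. J. (2012). Manifold identification in dual averaging for regularized stochastic online learning. *J. Mach. Learn. Res.* 13.

Lei, J., Chen, H.-F. and Fang, H.-T. (2016). Asymptotic properties of primal-dual algorithm for distributed stochastic optimization over random networks. arXiv:1607.06623.

Liang, J., Fadili, J. and Peyré, G. (2018). Local linear convergence analysis of primal–dual splitting methods. *Optimization* 67.

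Ouyang, H., He, N., Tran, L. and Gray, A. (2013). Stochastic alternating direction method of multipliers. *ICML*.

Pelletier, M. (1998). On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Process. Appl.* 78.

Polyak, B. T. (2001). Random algorithms for solving convex inequalities. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Poon, C., Liang, J. and Schönlieb, C.-B. (2018). Local convergence properties of SAGA/Prox-SVRG and acceleration. *ICML*.

Qiu, J., Jiang, L. and Milzarek, A. (2023). A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.

Suzuki, T. (2013). Dual averaging and proximal gradient descent for online alternating direction multiplier method. *ICML*.

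Wang, H., Zhao, X. and Lin, W. (2022). Heterogeneous federated learning on a graph. arXiv:2209.08737.

# Supplementary Material

Positive constants $c,C$ may change between occurrences, and in almost sure estimates the implied constants may be random. We write $\widetilde O(a_t)$ for a quantity that is almost surely $O(a_tt^\epsilon)$ for every $\epsilon>0$. Fix $y^*\in\mathcal Y$ and put

$$
x_t=\theta_t-\widehat\theta,\quad r_t=\rho_t/2,\quad r_\infty=\lim r_t,\quad h_t=(r_t\eta_t)^{1/2},\quad \pi_t=\ell_t^{-1}+r_t-r_\infty .
$$

Let $t^-$ be the first $k$ with $s_k\ge s_t/2$. For $t^-\le k\le t$, Condition 3 gives

$$
k\ge c\sqrt t,\qquad \ell_k=\ell_t+O(1),\qquad r_k/r_t=1+O(1/\ell_t).
$$

Also $s_t\ge c\log t$ and $r_t\ge c\ell_t^{-\nu}$. Splitting the sum at $t^-$ shows that, for any $\vartheta,c'>0$,

$$
\sum_{k<t}\eta_kk^{-c'}e^{-\vartheta(s_t-s_k)}=O(t^{-c}). \tag{S.1}
$$

## S.1 Technical Lemmas

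We first eliminate the edge copies.

**Lemma S.1.** *After the first edge step, $\alpha_{ij}=-\alpha_{ji}$. Let $y_t$ stack the vectors $-\alpha_{ij}(t)$, and let $n_t$ stack $r_t\{\beta_{ij}(t)-\beta_{ji}(t)\}$. From the second edge step on,*

$$
\theta_{t+1}=\theta_t-\eta_t\{g_t+D^\top(2y_t-y_{t-1})\},\qquad y_t=y_{t-1}+r_tD\theta_t-n_t, \tag{S.2}
$$

*with $y_t\in\mathcal B$ and $n_t\in N_{\mathcal B}(y_t)$. Thus $y_t$ is the projection of $y_{t-1}+r_tD\theta_t$ onto $\mathcal B$.*

*Proof.* By (4), the optimality conditions of (3) read

$$
-\alpha_{ij}(t)=\alpha_{ji}(t)\in\lambda\,\partial\phi\{\beta_{ij}(t)-\beta_{ji}(t)\}.
$$

This is the normal cone relation. Subtracting the two instances of (4) gives the recursion for $y_t$. Substituting (4) into (2) gives the recursion for $\theta_t$. ∎

**Lemma S.2.** *For every integer $k\ge1$, $\mathbb E\|x_t\|^{2k}\le C_k(\eta_t/r_t)^k$. Hence $x_t=\widetilde O(\eta_t^{1/2})$.*

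*Proof.* Put $w_t=y_t-y^*$ and $d_t=y_t-y_{t-1}$, both bounded. We have $r_tDx_t=d_t+n_t-r_tD\widehat\theta$. The normal cone relations give $\langle n_t,w_t\rangle\ge0$, $\langle n_t,d_t\rangle\ge0$ and $\langle D\widehat\theta,w_t\rangle\le0$. Therefore

$$
2\langle Dx_t,w_t+d_t\rangle\ge(\|w_t\|^2-\|w_{t-1}\|^2)/r_t-2\langle D\widehat\theta,d_t\rangle .
$$

Define

$$
\mathcal V_t=\|x_t\|^2/\eta_{t-1}+\|w_{t-1}\|^2/r_{t-1}-2\langle D\widehat\theta,w_{t-1}\rangle\ge0.
$$

Expanding $\|x_{t+1}\|^2$ and using $r_t^{-1}-r_{t-1}^{-1}=O(\eta_t)$ gives

$$
\mathcal V_{t+1}\le\mathcal V_t+(\eta_t^{-1}-\eta_{t-1}^{-1})\|x_t\|^2-2\langle x_t,g_t-\nabla f(\widehat\theta)\rangle+C\eta_t(1+\|x_t\|^2).
$$

Here $\eta_t^{-1}-\eta_{t-1}^{-1}\to2\iota<2/\kappa$ and $\|x_t\|^2\ge\eta_t(\mathcal V_t-C/r_t)$. By strong convexity, $U_t=r_t\mathcal V_t$ therefore satisfies, for large $t$,

$$
0\le U_{t+1}\le(1-c\eta_t)U_t+C\eta_t-2r_t\langle x_t,g_t-\nabla f(\theta_t)\rangle .
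$$

The last term is a martingale difference bounded by $C(\sqrt{\eta_tU_t}+\eta_tU_t)$. The binomial expansion yields

$$
\mathbb E(U_{t+1}^k\mid\text{past})\le(1-kc\eta_t+C_k\eta_t^2)U_t^k+C_k\eta_t(1+U_t^{k-1})\le(1-c\eta_t/2)U_t^k+C_k'\eta_t .
$$

Thus $\sup_t\mathbb EU_t^k<\infty$. Markov's inequality and the Borel–Cantelli lemma give the almost sure bound. ∎

**Lemma S.3.** *For $b\notin F$, $y_{b,t}=\lambda D_b\theta_t/\|D_b\theta_t\|+\widetilde O(\eta_t)$. Almost surely, $n_{b,t}\ne0$ for all large $t$.*

*Proof.* By Lemma S.2, $D_b\theta_t\to D_b\widehat\theta\ne0$. So $u_t=\lambda D_b\theta_t/\|D_b\theta_t\|$ is eventually defined and has increments $O(\eta_t)$. Since $\|y_{b,t}\|\le\|u_t\|$, we have $\langle u_t,u_t-y_{b,t}\rangle\ge\|u_t-y_{b,t}\|^2/2$. Taking the inner product of the dual recursion with $y_{b,t}-u_t$ gives

$$
(1+cr_t)\|y_{b,t}-u_t\|\le\|y_{b,t-1}-u_t\|\le\|y_{b,t-1}-u_{t-1}\|+C\eta_t .
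$$

Iterating from $t/2$ proves the first claim. It follows that $n_{b,t}/r_t\to D_b\widehat\theta\ne0$. ∎

From now on, $y_t,y^*,w_t$ and $n_t$ are restricted to $F$, and $|n|=\sum_{b\in F}\|n_b\|$. Up to a null set, identification is the event that $n_t=0$ for all large $t$.

Let $\xi_t=g(\widehat\theta,\omega_t)-\nabla f(\widehat\theta)$. These vectors are bounded, centered and i.i.d. Lemmas S.1–S.3 give

$$
x_{t+1}=x_t-\eta_t\{Hx_t+A^\top(w_t+r_tAx_t-n_t)+\xi_t+\xi_t'+\widetilde O(\eta_t)\}, \tag{S.3}
$$

where $\xi_t'$ is a martingale difference bounded by $C\|x_t\|$.

Put $v_t=(r_t/\eta_t)^{1/2}x_t$ and $z_t=(v_t,w_t)$, and let

$$
\chi_t=\Big(\frac{r_{t+1}\eta_t}{r_t\eta_{t+1}}\Big)^{1/2}=1+\iota\eta_t+O(\eta_t/s_t).
$$

Define the linear map

$$
\Phi_t(v,w)=(v',\,w+h_{t+1}Av'),\qquad v'=\chi_t\{(I-\eta_tH-h_t^2L)v-h_tA^\top w\}.
$$

It is the identity on the space of circulations $\mathcal Z_0=\{0\}\times\ker A^\top$, and it preserves $\mathcal Z_1=\mathcal Z_0^\perp$. With $\zeta_t=(-\xi_t,0)$, the iteration becomes

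$$
z_{t+1}=\Phi_tz_t+h_t\zeta_t+e_t^{(1)}+e_t^{(2)}+e_t^{(3)}-(0,n_{t+1}). \tag{S.4}
$$

The three errors lie in $\mathcal Z_1$. The first is a martingale difference bounded by $C(\eta_t+h_t\|x_t\|)$. The others satisfy $e_t^{(2)}=\widetilde O(\eta_t^{3/2})$ and $\|e_t^{(3)}\|\le Ch_t|n_t|$. Since $y_{t-1}$ is feasible, we also have

$$
|n_t|\le Ch_t\|v_t\|. \tag{S.5}
$$

Write $\Phi_{t,k}=\Phi_{t-1}\cdots\Phi_k$. Let $J(v,w)=(-A^\top w,Av)$, which is skew-symmetric, and let $R_t=\exp(J\sum_{k<t}h_k)$.

**Lemma S.4 (Averaging).** *There are $\vartheta>0$, $t_0$, and invertible matrices $M_t=R_t+O(t^{-c})$ such that the following hold for $t\ge k\ge t_0$.*

*(i) The norms $\|z\|_t=\|M_t^{-1}z\|$ satisfy $\|\Phi_tz\|_{t+1}\le\|z\|_t$.*

*(ii) On $\mathcal Z_1$, $\|\Phi_{t,k}\|\le Ce^{-\vartheta(s_t-s_k)}$.*

*(iii) The process $z_t^0=(v_t^0,w_t^0)=\sum_{k=t_0}^{t-1}h_k\Phi_{t,k+1}\zeta_k$ has covariance $r_t\{Q+O(\pi_t)\}$. The matrix $Q$ commutes with $J$, vanishes on $\mathcal Z_0$, and is positive definite on $\mathcal Z_1$. Its diagonal block for $w_b$ is positive definite, and equals $\Omega_b$ when $r_\infty=0$.*

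*Proof.* Work on $\mathcal Z_1$. Since $J^2=-\operatorname{diag}(L,AA^\top)$, Taylor expansion gives

$$
\Phi_t=e^{h_tJ}\{I-\eta_tN+O(\eta_t\pi_t)\},\qquad N=\operatorname{diag}(H-\iota I,0)-\tfrac12r_\infty J^2 . \tag{S.6}
$$

For a matrix $X$, let $\overline X$ be the long-run average of $e^{-\tau J}Xe^{\tau J}$ over $\tau\ge0$. The map $X\mapsto\overline X$ is the orthogonal projection onto the kernel of the skew-adjoint map $S\mapsto SJ-JS$. Hence $X-\overline X=SJ-JS$ for some $S$. The matrices $S_t=(\eta_t/h_t)R_t^\top SR_t$ then satisfy

$$
S_t=\widetilde O(\eta_t^{1/2}),\qquad S_{t+1}-S_t=\eta_t(R_t^\top XR_t-\overline X)+\widetilde O(\eta_t^{3/2}). \tag{S.7}
$$

Put $\Gamma=\operatorname{diag}(\Sigma,0)$. Both $\overline N$ and $\overline\Gamma$ are positive definite on $\mathcal Z_1$. Indeed, if either quadratic form vanishes at $z$, then the first component of $e^{\tau J}z$ vanishes identically. This forces $z\in\mathcal Z_0$.

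Take $X=N$ in (S.7) and set $M_t=R_t(I-S_t)$, extended by the identity on $\mathcal Z_0$. Then

$$
M_{t+1}^{-1}\Phi_tM_t=e^{-\eta_t\overline N}+O(\eta_t\pi_t).
$$

With $\vartheta=\lambda_{\min}(\overline N)/3$, this matrix has norm at most $e^{-2\vartheta\eta_t}$ on $\mathcal Z_1$ for large $t$. This proves (i) and (ii). Telescoping the difference of the two products also gives

$$
\|R_t^\top\Phi_{t,k}R_k-E_{t,k}\|\le C\pi_ke^{-\vartheta(s_t-s_k)},\qquad E_{t,k}=e^{-(s_t-s_k)\overline N}.
$$

Terms with $k<t^-$ contribute $O(t^{-c})$ to the covariance of $z_t^0$. Therefore

$$
r_t^{-1}R_t^\top\operatorname{cov}(z_t^0)R_t=\sum_{t^-\le k<t}\eta_kE_{t,k}R_k^\top\Gamma R_kE_{t,k}+O(\pi_t).
$$

Summation by parts, using (S.7) with $X=\Gamma$, replaces $R_k^\top\Gamma R_k$ by $\overline\Gamma$ at a cost of $O(t^{-c})$. The resulting Riemann sum equals $Q+O(t^{-c})$, where

$$
Q=\int_0^\infty e^{-s\overline N}\,\overline\Gamma\,e^{-s\overline N}\,ds .
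$$

This matrix commutes with $J$ and is positive definite on $\mathcal Z_1$. No nonzero vector supported on a single block is a circulation, so its diagonal blocks are positive definite.

It remains to compute them. For $\mu>0$, use the isometric coordinates $(v,v')\mapsto(v,\mu^{-1/2}Av')$, with $v,v'$ in the range of $P_\mu$. In these coordinates $J(v,v')=\sqrt\mu\,(-v',v)$. Averaging removes the terms that couple distinct frequencies, and it turns $\operatorname{diag}(X,0)$ into $\frac12P_\mu XP_\mu$ on each of $v$ and $v'$. When $r_\infty=0$, the equation $\overline NQ+Q\overline N=\overline\Gamma$ therefore reduces to (5). ∎

When $r_\infty>0$, we use $\Omega_b$ for the diagonal block of $Q$. Only its positive definiteness will matter in that case.

Next we isolate the effect of the splits. Define

$$
z_t^1=(v_t^1,w_t^1)=z_t^0+\sum_{k=t_0}^{t-1}\Phi_{t,k+1}(e_k^{(1)}+e_k^{(2)}),
$$

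and decompose $\Delta_t=z_t-z_t^1=(0,c_t)+\Delta_t^\perp$ along $\mathcal Z_0\oplus\mathcal Z_1$. Let $\Pi$ be the orthogonal projection onto $\ker A^\top$.

**Lemma S.5.** *Almost surely, $z_t^1-z_t^0=O(t^{-c})$. Moreover, $c_{t+1}=c_t-\Pi n_{t+1}$, and*

$$
\|\Delta_t^\perp\|\le Ce^{-\vartheta(s_t-s_k)}\|\Delta_k^\perp\|+C\sum_{j=k}^te^{-\vartheta(s_t-s_j)}|n_j| . \tag{S.8}
$$

*In particular,*

$$
y_t=y^*+c_t+w_t^0+O\Big(t^{-c}+\sum_{j=t_0}^te^{-\vartheta(s_t-s_j)}|n_j|\Big). \tag{S.9}
$$

*Finally, let $c^\circ\in\ker A^\top$ and $\Delta_t^\circ=\Delta_t-(0,c^\circ)$. If $\|y_b^*+c_b^\circ+w_{b,t+1}^1\|\le\lambda-\delta$ for all $b\in F$, then*

$$
\|\Delta_{t+1}^\circ\|_{t+1}^2+\big(2\delta-Ct^{-c}\|\Delta_{t+1}^\circ\|\big)|n_{t+1}|\le\big(\|\Delta_t^\circ\|_t+Ct^{-c}|n_t|\big)^2 . \tag{S.10}
$$

*The constants in (S.8) and (S.10) are deterministic.*

*Proof.* The sum involving $e^{(2)}$ is $O(t^{-c})$ by (S.1). By Lemma S.2, every $L^{2m}$ norm of $e_k^{(1)}$ is $O(\eta_k)$. The Burkholder and Minkowski inequalities, with (S.1), bound the $L^{2m}$ norm of the corresponding sum by $C_mt^{-c}$, where $c$ does not depend on $m$. The Borel–Cantelli lemma proves the first claim.

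By (S.4),

$$
\Delta_{t+1}^\circ+(0,n_{t+1})=\Phi_t\Delta_t^\circ+e_t^{(3)} .
$$

Projecting onto $\mathcal Z_0$ and $\mathcal Z_1$ gives the formula for $c_t$ and (S.8), and hence (S.9). Since $\langle y_{b,t+1},n_{b,t+1}\rangle=\lambda\|n_{b,t+1}\|$, the hypothesis of the last claim implies

$$
\langle\Delta_{t+1}^\circ,(0,n_{t+1})\rangle\ge\delta|n_{t+1}|.
$$

Take squared $\|\cdot\|_{t+1}$ norms in the recursion. Lemma S.4(i) and $M_t=R_t+O(t^{-c})$ give (S.10). ∎

We need the envelope of $z_t^0$ more precisely than the usual law of the iterated logarithm provides. Define the windows

$$
W_m=\{t:m^4\le\ell_t<(m+1)^4\},\qquad \tau_m=\min W_m\ge ce^{m^4}.
$$

**Lemma S.6 (Envelope).** *There is $C_0$ such that, for every $K>0$, the following hold almost surely.*

*(i) For all large $t$,*

$$
\|Q^{-1/2}z_t^0\|\le(\rho_t\ell_t)^{1/2}\{1+C_0\pi_t+C_0(\log\ell_t)/\ell_t\}.
$$

*(ii) For all large $m$, all $b\in F$ and all unit vectors $u\in\mathbb R^q$, some $t\in W_m$ satisfies*

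$$
\langle u,w_{b,t}^0\rangle\ge(\rho_t\ell_t\,u^\top\Omega_bu)^{1/2}(1-C_0\pi_t+K/\ell_t).
$$

*Proof.* We use the following consequence of Feller (1943). Let $S$ be a sum of independent centered variables with total variance one, each bounded by $\epsilon$. If $x\ge1$ and $\epsilon x^3$ is sufficiently small, then $\mathbb P(S>x)$ lies between two absolute positive multiples of $x^{-1}e^{-x^2/2}$.

The summands of $z_t^0$ are uniformly $O(t^{-c})$, and $r_t\ge c\ell_t^{-\nu}$. So this estimate applies, for $x=O(\sqrt{\ell_t})$, to every standardized linear functional below.

(i) Let $t_j$ be the first $t$ with $s_t\ge j/(\log j)^2$. Write $r=r_{t_j}$ and $\ell=\ell_{t_j}=\log j-2\log\log j+o(1)$. Take a net of mesh $1/\ell$ on the unit sphere of $\mathcal Z_1$, with at most $\ell^C$ points.

In each direction of the net, $Q^{-1/2}z_{t_j}^0$ exceeds $(2\ell+C'\log\ell)^{1/2}$ standard deviations with probability at most $Cj^{-1}(\log j)^{2-C'/2}$. For large $C'$ the union bound is summable in $j$. Together with Lemma S.4(iii), this proves the claim at the times $t_j$.

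For $t_j\le t\le t_{j+1}$, (S.6) gives $\Psi_t:=R_t^\top\Phi_{t,t_j}R_{t_j}=I+O(\ell^{-2})$, and

$$
R_t^\top z_t^0=\Psi_t\Big(R_{t_j}^\top z_{t_j}^0+\sum_{k=t_j}^{t-1}h_k\Psi_{k+1}^{-1}R_{k+1}^\top\zeta_k\Big).
$$

The squared bounds on these martingale increments sum to $O(r\ell^{-2})$. By the maximal Azuma–Hoeffding inequality, the martingale stays below $C\sqrt{r\ell}/\ell$ except with probability $O(e^{-2\ell})$, which is summable in $j$. Since $Q$ commutes with $R_t$, (i) follows.

(ii) Now let $t_i$ be the first $t$ with $s_t\ge i(\log i)^{1/8}$. Then

$$
\ell_{t_i}=\log i+\tfrac18\log\log i+o(1),\qquad s_{t_i}-s_{t_{i-1}}\ge(\log i)^{1/8}-o(1).
$$

The innovations $I_i=z_{t_i}^0-\Phi_{t_i,t_{i-1}}z_{t_{i-1}}^0$ are independent. By Lemma S.4 and part (i), the subtracted term is smaller than every power of $1/\log i$, both in $L^2$ and almost surely.

Fix $b$ and $u$, and consider the level in (ii) at time $t_i$, with $K+1$ in place of $K$. If $C_0$ is large enough, independently of $K$, this level is at most $(2\ell_{t_i}+C_K)^{1/2}$ standard deviations of the corresponding functional of $I_i$. It is therefore exceeded with probability at least

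$$
c\,e^{-\ell_{t_i}}\ell_{t_i}^{-1/2}\ge\frac{c}{i(\log i)^{5/8}} .
$$

As $t_i$ runs through $W_m$, $\log i$ covers an interval of length at least $3m^3$ located near $m^4$. The probabilities thus sum to at least $c\sqrt m$. By independence, the probability of no exceedance in $W_m$ is at most $e^{-c\sqrt m}$.

Take a union bound over $b$ and over a net of unit vectors of mesh $m^{-5}$. The net has polynomial size, so the Borel–Cantelli lemma applies. By (i), the errors from the net and from the subtracted term are $o\{(\rho_t\ell_t)^{1/2}/\ell_t\}$. They are absorbed by passing from $K+1$ to $K$. ∎

## S.2 Proofs of the Main Theorems

### Proof of Theorem 3.1

On the event of identification, $c_t$ is eventually equal to some $c_\infty$. By (S.9),

$$
y_t=y^\infty+w_t^0+O(t^{-c}),\qquad y^\infty=y^*+c_\infty . \tag{S.11}
$$

If $a=\infty$, Lemma S.6(ii) makes $w_t^0$ unbounded, while $y_t$ is bounded. Hence identification has probability zero.

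Let $a<\infty$. Then $r_\infty=0$ and $\pi_t=O(1/\ell_t)$. Let $\mathcal U$ be the compact set of unit vectors supported on a single fused block. For $u\in\mathcal U$ supported on $b$, put $\sigma(u)=(a\,u_b^\top\Omega_bu_b)^{1/2}$. Since every $\Omega_b$ is positive definite, $a<\rho_*$ holds if and only if some $y\in\mathcal Y$ satisfies

$$
\max_{u\in\mathcal U}\{\langle u,y\rangle+\sigma(u)\}<\lambda . \tag{S.12}
$$

Lemma S.6(i) gives, uniformly in $u\in\mathcal U$,

$$
\langle u,w_t^0\rangle\le\sigma(u)+o(1). \tag{S.13}
$$

Lemma S.6(ii) gives a constant $\nu'>0$ such that, for all large $m$ and all $u\in\mathcal U$,

$$
\max_{t\in W_m}\langle u,w_t^0\rangle\ge\sigma(u)+m^{-\nu'} . \tag{S.14}
$$

For $a>0$, this follows from (6) by taking $K$ large. For $a=0$, it follows from $\rho_t\ge c\ell_t^{-\nu}$. We work on the almost sure event on which these statements and the lemmas hold.

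*Necessity.* Suppose that identification occurs. Combine (S.11), (S.14) and $\langle u,y_t\rangle\le\lambda$. For large $m$ and all $u\in\mathcal U$,

$$
\langle u,y^\infty\rangle+\sigma(u)\le\lambda-m^{-\nu'}+C\tau_m^{-c}<\lambda .
$$

Since $A^\top c_\infty=0$, the vector $y^\infty$, completed by the unfused blocks of $y^*$, lies in $\mathcal Y$. It satisfies (S.12), so $a<\rho_*$.

*Sufficiency.* Let $a<\rho_*$. Choose $y^*\in\mathcal Y$ and $\delta>0$ with

$$
\langle u,y^*\rangle+\sigma(u)\le\lambda-2\delta\qquad\text{for all }u\in\mathcal U .
$$

**Step 1: the splits are summable.** By (S.13), eventually $\|y_b^*+w_{b,t}^1\|\le\lambda-\delta$ for all $b\in F$. Lemmas S.2, S.5 and S.6 give $\Delta_t=\widetilde O(1)$, and (S.5) gives $|n_t|\to0$. Thus (S.10), with $c^\circ=0$, implies for large $t$ that

$$
\|\Delta_{t+1}\|_{t+1}^2+\delta|n_{t+1}|\le\|\Delta_t\|_t^2+\tfrac\delta2|n_t| .
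$$

Summing shows that $\sum_t|n_t|<\infty$. Consequently $c_t\to c_\infty$, and by (S.9), $y_t-w_t^0\to y^\infty=y^*+c_\infty$.

**Step 2: late splits occur near tight directions.** By (S.14), the continuous function $\lambda-\langle u,y^\infty\rangle-\sigma(u)$ is nonnegative on $\mathcal U$. Let $\mathcal A$ be its zero set.

When $n_{b,t}\ne0$, call $u=n_{b,t}/\|n_{b,t}\|$, viewed as an element of $\mathcal U$, a *split direction* at time $t$. It satisfies $\langle u,y_t\rangle=\lambda$. By (S.13), the function above tends to zero along split directions as $t\to\infty$.

If $\mathcal A$ is empty, compactness shows that there are finitely many splits, and we are done. Suppose instead that $\mathcal A\ne\emptyset$. Then late split directions lie within $o(1)$ of $\mathcal A$. By the choice of $y^*$,

$$
\langle u,c_\infty\rangle\ge2\delta\qquad\text{for all }u\in\mathcal A . \tag{S.15}
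$$

**Step 3: the remaining splits cannot cancel.** Put

$$
\varrho_m=\sum_{t\ge\tau_m}|n_t|,\qquad k_m=\Pi\sum_{t\ge\tau_m}n_t .
$$

Since $\Pi c_\infty=c_\infty$, (S.15) gives $\langle c_\infty,k_m\rangle\ge\delta\varrho_m$ for large $m$. With $\delta_1=\delta^2/(2\|c_\infty\|^2)$, it follows that

$$
\sum_{t\ge\tau_m}\langle n_t,k_m\rangle=\|k_m\|^2\ge2\delta_1\varrho_m^2 .
$$

If $\varrho_m>0$, some split direction $u$ at a time $t\ge\tau_m$ therefore has $\langle u,k_m\rangle\ge2\delta_1\varrho_m$. As $\|k_m\|\le\varrho_m$, a nearby $u_m\in\mathcal A$ satisfies

$$
\langle u_m,k_m\rangle\ge\delta_1\varrho_m . \tag{S.16}
$$

If $\varrho_m=0$, any $u_m\in\mathcal A$ satisfies (S.16).

**Step 4: contradiction.** For $t\in W_m$,

$$
\|c_t-c_\infty-k_m\|\le\varrho_m-\varrho_{m+1}.
$$

Splitting the sum in (S.9) at $\tau_{m-1}$ shows that its error term is $O(\varrho_{m-1}-\varrho_{m+1}+\tau_m^{-c})$.

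Choose $t\in W_m$ from (S.14) for the direction $u_m$. This is legitimate although $u_m$ depends on the future, because (S.14) holds for all directions simultaneously. Using $u_m\in\mathcal A$ and (S.16), we obtain

$$
\lambda\ge\langle u_m,y_t\rangle\ge\lambda+m^{-\nu'}+\delta_1\varrho_m-C(\varrho_{m-1}-\varrho_{m+1})-C\tau_m^{-c}.
$$

Hence, for all large $m$,

$$
C(\varrho_{m-1}-\varrho_{m+1})\ge\delta_1\varrho_m+\tfrac12m^{-\nu'} .
$$

The first term on the right gives $\varrho_{m-1}\ge(1+\delta_1/C)\varrho_{m+1}$, so $\varrho_m$ decays geometrically. The second gives $\varrho_{m-1}\ge m^{-\nu'}/(2C)$. These conclusions contradict each other. Thus $\mathcal A$ is empty, and identification occurs. ∎

### Proof of Theorem 3.2

(i) The case $a=\infty$ was treated above. For finite $a$, (S.13) does not use (6), and (S.14) still holds with $m^{-\nu'}$ replaced by $-o(1)$. The necessity argument then shows that identification implies $a\le\rho_*$.

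If $a<\rho_*$ and $\ker A^\top=\{0\}$, Step 1 applies unchanged and gives $y_t-w_t^0\to y^*$. By (S.13), eventually $\|y_{b,t}\|<\lambda$ for all $b\in F$, so $n_t=0$.

(ii) Orient the triangle cyclically. Then $\widehat\theta=0$, all edges are fused, and $\ker A^\top=\mathbb R\mathbf 1$. Take $y^*=0$. Example 2 gives $\Omega_b=2/3$ and $\rho_*=3/2$. Put $\sigma=(2a/3)^{1/2}<1$, and write the circulation as $c_t\mathbf 1$ with $c_t$ scalar.

In this example $z^1$ is a linear function of the noise alone. By Lemmas S.5 and S.6, almost surely $\|z_t^1\|$ is eventually below a deterministic constant, and for every edge $b$ and both signs,

$$
\max_{t\in W_m}\pm w_{b,t}^1=\sigma-\sigma/m+o(1/m). \tag{S.17}
$$

We start the algorithm at time $\tau_{m_0}$. Restarting $z^1$ from zero at that time changes it by

$$
\Phi_{t,\tau_{m_0}}z_{\tau_{m_0}}^1=O_P(m_0^{-2})\,e^{-\vartheta(s_t-s_{\tau_{m_0}})}.
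$$

Let $K\ge1$ be a constant chosen below, and put $\epsilon=\sigma/(10K)$. With probability tending to one as $m_0\to\infty$, the restarted process is bounded by a fixed constant and satisfies (S.17) with error at most $\epsilon/m$ for all $m\ge m_0$. We work on this event, with $m_0$ large.

Define the segments

$$
\mathcal I_m=\{(0,c\mathbf 1):\ 1-\sigma\le c\le1-\sigma+(\sigma-3\epsilon)/m\},
$$

and let $d_m$ be the distance from $\Delta_{\tau_m}$ to $\mathcal I_m$. Initialize $\theta=\beta=0$, with the multiplier at the midpoint of $\mathcal I_{m_0}$. This is a strictly complementary optimal pair. We prove by induction over $m=m_0,m_0+2,\dots$ that

$$
d_m\le K\epsilon/m,\qquad c_t>1-\sigma\quad\text{for }\tau_{m_0}\le t\le\tau_m . \tag{S.18}
$$

Both statements hold at $m_0$. Assume them at $m$, and let $(0,c^\circ\mathbf 1)$ be the point of $\mathcal I_m$ nearest to $\Delta_{\tau_m}$. By (S.17), $|c^\circ+w_{b,t}^1|\le1-\epsilon/m$ for $\tau_m\le t\le\tau_{m+2}$.

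As long as $\|\Delta_t^\circ\|\le1$, (S.5) bounds $|n_t|$ and $|n_{t+1}|$ by $Ct^{-1/2}$. Summing (S.10) with $\delta=\epsilon/m$ then gives

$$
\|\Delta_t^\circ\|^2+\frac{\epsilon}{2m}\sum_{k=\tau_m}^t|n_k|\le d_m^2+O(\tau_m^{-c}). \tag{S.19}
$$

This bound keeps $\|\Delta_t^\circ\|$ below $2K\epsilon/m$, so it holds throughout $[\tau_m,\tau_{m+2}]$.

On this interval $y_{b,t}\ge1-2\sigma-O(1/m)>-1$. Every split therefore occurs at $y_{b,t}=1$, and $c_t$ is nonincreasing. At a split,

$$
c_t\ge1-w_{b,t}^1-\|\Delta_t^\perp\|\ge1-\sigma+\frac{\sigma}{m+2}-\frac{(2K+1)\epsilon}{m}>1-\sigma .
$$

Since $c_t$ changes only at splits, the second statement in (S.18) extends to $m+2$.

For the first statement, let $\Lambda=\sum_{k=\tau_m}^{\tau_{m+2}}|n_k|$, and distinguish two cases.

- Suppose $\Lambda\ge\epsilon/m$. The endpoints of $\mathcal I_m$ and $\mathcal I_{m+2}$ differ by $O(m^{-2})$, so (S.19) gives

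$$
d_{m+2}^2\le(K^2-\tfrac12)\epsilon^2/m^2+O(m^{-3})\le K^2\epsilon^2/(m+2)^2 .
$$

- Suppose $\Lambda<\epsilon/m$. By (S.8), $\|\Delta_t^\perp\|\le C\epsilon/m$ on $[\tau_{m+1},\tau_{m+2}]$. Apply (S.17) in $W_{m+1}$ and use $y_{b,t}\le1$. At some time in that window, and hence at $\tau_{m+2}$, we get $c_t\le1-\sigma+(\sigma+C\epsilon)/m$. Thus $d_{m+2}\le C'\epsilon/m$, where $C'$ does not depend on $K$. Choosing $K=\max\{1,2C'\}$ completes the induction.

We conclude that $c_t>1-\sigma$ at every finite time. If the splits stopped, then $c_t$ would eventually equal some $c_\infty>1-\sigma$, and $\Delta_t^\perp$ would tend to zero. By (S.17) we would have $\limsup_ty_{b,t}=c_\infty+\sigma>1$, which is impossible. ∎

### Proof of Theorem 3.3

By Theorem 3.1, eventually $Ax_t=(w_t-w_{t-1})/r_t$. The sequence $w_t$ is bounded and $1/r_t$ is nondecreasing, so summation by parts gives $\sum_{t\le T}Ax_t=O(1/r_T)$. This proves the second claim, and it shows that $(I-P_0)\sum_{t\le T}x_t=\widetilde O(1)$.

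Multiply (S.3) by $P_0/\eta_t$ and sum over $t$. Since $P_0A^\top=0$,

$$
H_0\sum_{t\le T}x_t=-P_0\sum_{t\le T}\xi_t+P_0\sum_{t\le T}\frac{x_t-x_{t+1}}{\eta_t}-P_0\sum_{t\le T}\xi_t'+\widetilde O(T^{1-\gamma}).
$$

By Lemma S.2 and summation by parts, the second term on the right is $\widetilde O(T^{\gamma/2})$. The third is a martingale with second moment $O(s_T/r_T)$. As $1/2<\gamma<1$, every term after the first is $o_P(\sqrt T)$. Hence

$$
\sqrt T(\bar\theta_T-\widehat\theta)=-H_0^\dagger\,T^{-1/2}\sum_{t\le T}\xi_t+o_P(1),
$$

and the central limit theorem for i.i.d. vectors completes the proof. ∎
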